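\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{On the Mean-Square Error of Stable Mean-Field Models: One Finite Time Window Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Ying's theorem on the steady-state error of mean-field models. Consider a family of finite, irreducible continuous-time Markov chains (CTMCs). Suppose that the $M$th chain has jumps of size $O(1/M)$, a stationary mean jump rate of order $O(M)$, and a drift equal to the vector field of a fixed differential equation on a compact invariant set. The theorem says that if the equation is {\em globally asymptotically stable} and {\em locally exponentially stable}, with a twice continuously differentiable vector field, then the stationary mean-square distance to the equilibrium point is $O(1/M)$. We prove this for every Lipschitz vector field. The proof starts the chain and the equation from the same stationary state and compares them over a single time window. It uses no Poisson equation, linearization, converse Lyapunov theorem or martingale, and it never differentiates a trajectory with respect to its initial condition.
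\end{abstract}

\section{Introduction}

Large systems of interacting nodes, such as server farms or populations exposed to an epidemic, are often replaced by an ordinary differential equation (ODE) for the fraction of nodes in each state \cite{Bai_75,VveDobKar_96,Mit_96}. This ODE is the {\em mean-field model}. Its equilibrium point $\vx^*$ serves as a prediction of the steady state $\vx^{(M)}(\infty)$ of the system with $M$ nodes, and one would like to know how accurate the prediction is.

Ying \cite[Theorem 1]{Yin_15} answered this question for finite CTMCs with jumps of size $O(1/M)$ and stationary mean jump rate $O(M)$. Suppose that the vector field of the mean-field model equals the drift of the chains and is twice continuously differentiable. If the model is globally asymptotically stable and locally exponentially stable on its compact domain, then
\begin{equation}
E\left[\|\vx^{(M)}(\infty)-\vx^*\|^2\right]=O\left(\frac1M\right).\label{eq:rate}
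\end{equation}
The proof in \cite{Yin_15} has three parts.
\begin{itemize}
\item[(1)] Stein's method expresses the error through the second-order Taylor remainder of the solution of a Poisson equation. That solution is an integral along an entire trajectory of the ODE.
\item[(2)] The derivative of the trajectory with respect to its initial condition is shown to decay exponentially, by means of a Lyapunov function for the linearized system.
\item[(3)] The second-order remainder of the trajectory is bounded and integrated over $[0,\infty)$, by means of a second Lyapunov function supplied by a converse Lyapunov theorem.
\end{itemize}
Parts (2) and (3) contain most of the work, and the later treatments that we know also rest on second-order sensitivity to the initial condition. Gast \cite{Gas_17} gave a new perturbation argument and obtained an $O(1/M)$ error for expectations of smooth functions of the state. The recent extension to heterogeneous systems \cite{Yin_26} has a short Stein computation, but it takes integrated bounds on the first and second derivatives of the trajectory as hypotheses. One can avoid the infinite horizon with a truncated converse Lyapunov function, as Vidyasagar \cite{Vid_22} does for stochastic approximation, but bounding its Hessian still requires two derivatives of the trajectory.

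This paper shows that no such derivative is needed. Start the chain in steady state and start the ODE from the same random point. There is a time $T$, independent of $M$, at which the ODE has at least halved its distance to $\vx^*$. The chain is stationary, so its root-mean-square distance to $\vx^*$ has not changed. Yet at time $T$ the chain and the ODE are only $O(1/\sqrt M)$ apart in root mean square. This is possible only if the distance was $O(1/\sqrt M)$ to begin with. For a model on a compact invariant set with the two stability properties above, the argument gives the following results.
\begin{itemize}
\item The bound (\ref{eq:rate}) holds under the hypotheses of \cite[Theorem 1]{Yin_15}, with twice continuous differentiability weakened to Lipschitz continuity. The constant is explicit in terms of $T$ and is valid for every $M$ (Theorem \ref{thm:main}).
\item If the drift of the chains only approximates the Lipschitz vector field, the bound gains one additive term (Corollary \ref{cor}). This recovers \cite[Corollary 1]{Yin_15} without its hypothesis on the largest jump.
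\end{itemize}

Each ingredient of the argument has a precedent. Borkar and Meyn \cite{BorMey_00} obtained mean-square bounds for stochastic approximation with nonvanishing step sizes by restarting an exponentially stable ODE on successive windows of fixed length. Playing convergence to equilibrium against finite-time accuracy, from a stationary start, is the ``triangle inequality trick'' of Durmus and Eberle \cite[Lemma 1]{DurEbe_21}; see also \cite[Remark 6.3]{MatStuTre_10} and \cite{SchSou_24}. These are the closest earlier arguments, and our strategy comes from them. Finite-time approximation of population processes goes back to Kurtz \cite{Kur_71}, and Armbruster \cite{Arm_16} proved it from the Kolmogorov equations for the first two moments. The existence of $T$ is a standard consequence of compactness; compare \cite[Section 3.2]{AllGas_24}.

Our contribution is to show that these ideas give all of Ying's theorem and that the probabilistic work reduces to differentiating one finite sum. The stationary start is used twice. It removes the iteration over windows. It also lets us work with a bound on the {\em stationary mean} of the jump rate, which is all that \cite{Yin_15} assumes, whereas the usual finite-time estimates require uniformly bounded rates. None of the cited results is used in our proofs, which take for granted only the forward equation of a finite CTMC and Gr\"onwall's inequality.

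\section{Mean-Field Models}
\label{sec:model}

We work in the setting of \cite{Yin_15}. Throughout, $\|\cdot\|$ is the Euclidean norm. Let $\cD\subseteq[0,1]^n$ be compact and let $f:\cD\to\mathbf{R}^n$. The mean-field model is
\begin{equation}
\dot{\vx}(t)=f(\vx(t)),\qquad \vx(t)\in\cD\quad\text{for all }t\ge0.\label{eq:ode}
\end{equation}
Thus every $\vx\in\cD$ is the starting point of a solution that remains in $\cD$. We denote this solution by $\phi_t(\vx)$, and the equilibrium point by $\vx^*\in\cD$. We assume that for some $L>0$,
\begin{equation}
\|f(\vx)-f(\vy)\|\le L\|\vx-\vy\|\qquad\text{for all }\vx,\vy\in\cD.\label{eq:lip}
\end{equation}
Gr\"onwall's inequality then gives $\|\phi_t(\vx)-\phi_t(\vy)\|\le e^{Lt}\|\vx-\vy\|$. In particular, solutions are unique, $\phi_{s+t}=\phi_s\circ\phi_t$, and each $\phi_t$ is continuous.

For each $M$, let $\vx^{(M)}$ be an irreducible CTMC on a finite set $\cS_M\subseteq\cD$. In \cite{Yin_15}, $x_i^{(M)}(t)$ is the fraction of the $M$ nodes that occupy state $i$, but we will not need this interpretation. Let $Q$ be the rate matrix, $q_{\vx,\vy}=Q_{\vx,\vy}/M$ the normalized rates, and $\pi$ the stationary distribution. All three may depend on $M$. We write $E_\pi$ for expectation over a state $\vx$ drawn from $\pi$, so the left side of (\ref{eq:rate}) is $E_\pi[\|\vx-\vx^*\|^2]$. The drift of the chain and its mean quadratic variation per unit time are
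\begin{equation*}
f_M(\vx)=\sum_{\vy\ne\vx}Q_{\vx,\vy}(\vy-\vx)
\qquad\text{and}\qquad
\sigma_M^2=E_\pi\Big[\sum_{\vy\ne\vx}Q_{\vx,\vy}\|\vy-\vx\|^2\Big].
\end{equation*}

{\bf Example:} Take the susceptible-infected-susceptible (SIS) model of \cite{Yin_15}, with both infection parameters equal to $1/2$, and add a treatment facility of capacity $\theta M$, where $\theta\in[0,1]$. The infected fraction $x\in\{0,1/M,\dots,1\}$ rises by $1/M$ at rate $M(1-x^2)/2$ and falls by $1/M$ at rate $M(x+\min\{x,\theta\})$. The drift is
\[
f(x)=\frac{1-x^2}{2}-x-\min\{x,\theta\},\qquad x\in\cD=[0,1].
\]
The case $\theta=0$ is the original example. For $0<\theta<1$ the function $f$ is Lipschitz but has a kink, and for $\theta=\sqrt5-2$ the kink lies at the equilibrium point. \hfill$\square$

\section{A Finite-Time Comparison for the Rate of Convergence}
\label{sec:main}

The mean-field model is {\em globally asymptotically stable} if $\phi_t(\vx)\to\vx^*$ as $t\to\infty$ for each $\vx\in\cD$. No uniformity in $\vx$ is assumed. It is {\em locally exponentially stable} if there are $\epsilon,\alpha,\kappa>0$ such that
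\begin{equation}
\|\phi_t(\vx)-\vx^*\|\le\kappa e^{-\alpha t}\|\vx-\vx^*\|
\quad\text{for all }t\ge0\text{ and all }\vx\in\cD\text{ with }\|\vx-\vx^*\|\le\epsilon.\label{eq:les}
\end{equation}
These are the definitions of \cite{Yin_15}, where the second is written with the initial condition measured from an equilibrium at the origin.

Fix $M$. Let $\vX_t$ be the $M$th chain with $\vX_0$ drawn from $\pi$, so that $\vX_t$ has law $\pi$ for every $t$. Let $\vZ_t=\phi_t(\vX_0)$ be the mean-field trajectory from the same starting point. With $P(t)=e^{tQ}$, the mean-square gap between the two is the finite sum
\begin{equation}
u(t)=E\left[\|\vX_t-\vZ_t\|^2\right]
=\sum_{\va,\vx\in\cS_M}\pi_{\va}P_{\va,\vx}(t)\,\|\vx-\phi_t(\va)\|^2.\label{eq:u}
\end{equation}
We differentiate (\ref{eq:u}) by the product rule. Using the forward equation $\dot P=PQ$ and the fact that each row of $Q$ sums to zero, we get
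\[
\dot u(t)=E\Big[\sum_{\vy\ne\vX_t}Q_{\vX_t,\vy}\left(\|\vy-\vZ_t\|^2-\|\vX_t-\vZ_t\|^2\right)
-2(\vX_t-\vZ_t)\cdot f(\vZ_t)\Big].
\]
Now substitute
\[
\|\vy-\vz\|^2-\|\vx-\vz\|^2=2(\vx-\vz)\cdot(\vy-\vx)+\|\vy-\vx\|^2
\]
with $\vx=\vX_t$ and $\vz=\vZ_t$. Because $\vX_t$ has law $\pi$, the terms $\|\vy-\vX_t\|^2$ contribute exactly $\sigma_M^2$. Hence
\begin{equation}
\dot u(t)=2E\left[(\vX_t-\vZ_t)\cdot\big(f_M(\vX_t)-f(\vZ_t)\big)\right]+\sigma_M^2,
\qquad u(0)=0.\label{eq:key}
\end{equation}

The only other fact we need is deterministic. Call $T>0$ a {\em halving time} of the mean-field model if
\begin{equation}
\|\phi_T(\vx)-\vx^*\|\le\frac12\|\vx-\vx^*\|\qquad\text{for all }\vx\in\cD.\label{eq:half}
\end{equation}
Lemma \ref{lem:half} in Section \ref{sec:half} shows that the two stability properties provide one. We can now state the theorem, keeping the names that \cite{Yin_15} gives to the conditions that are unchanged.

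\begin{theorem}\label{thm:main}
Suppose that the CTMCs and the mean-field model of Section \ref{sec:model} satisfy the following conditions, with constants $c$ and $\tilde c$ that do not depend on $M$.
\begin{itemize}
\item {\bf Bounded transition-rate condition:} $E_\pi\big[\sum_{\vy\ne\vx}q_{\vx,\vy}\big]\le c$.
\item {\bf Bounded state transition condition:} $\|\vy-\vx\|\le\tilde c/M$ whenever $q_{\vx,\vy}\ne0$.
\item {\bf Perfect mean-field model condition:} $f_M(\vx)=f(\vx)$ for all $\vx\in\cS_M$.
\item {\bf Lipschitz condition:} $f$ satisfies (\ref{eq:lip}).
\item {\bf Stability condition:} both global asymptotic stability and local exponential stability hold for (\ref{eq:ode}).
\end{itemize}
Then the model has a halving time $T$, and for every $M$,
\[
E_\pi\left[\|\vx-\vx^*\|^2\right]\le\frac{2c\tilde c^2\left(e^{2LT}-1\right)}{L}\cdot\frac1M .
\]
\end{theorem}

\begin{remark}
In place of the Lipschitz condition, \cite[Theorem 1]{Yin_15} assumes that $f$ is twice continuously differentiable. Such an $f$ is locally Lipschitz, hence Lipschitz on the compact set $\cD$. The other four conditions are the same, and $L$ and $T$ depend only on the mean-field model. So Theorem \ref{thm:main} contains that theorem.
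\end{remark}

\begin{remark}
The order $1/M$ cannot be improved. If $M$ nodes switch independently between two states at rate one, the fraction in the first state satisfies all five conditions with $f(x)=1-2x$, and its mean-square error is $1/(4M)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $T$ be a halving time, which exists by Lemma \ref{lem:half}. The first two conditions give
\[
\sigma_M^2\le Mc\left(\frac{\tilde c}{M}\right)^2=\frac{c\tilde c^2}{M}.
\]
Since $f_M=f$ on $\cS_M$, identity (\ref{eq:key}) and the Lipschitz condition give $\dot u\le2Lu+\sigma_M^2$. By Gr\"onwall's inequality,
\begin{equation}
u(T)\le\frac{e^{2LT}-1}{2L}\,\sigma_M^2.\label{eq:gronwall}
\end{equation}
Let $m=E_\pi[\|\vx-\vx^*\|^2]$, which is finite. Both $\vX_T$ and $\vX_0$ have law $\pi$, and $\|\vZ_T-\vx^*\|\le\frac12\|\vX_0-\vx^*\|$ by (\ref{eq:half}). Therefore
\begin{equation}
m=E\left[\|\vX_T-\vx^*\|^2\right]
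\le2E\left[\|\vX_T-\vZ_T\|^2\right]+2E\left[\|\vZ_T-\vx^*\|^2\right]
\le2u(T)+\frac m2.\label{eq:close}
\end{equation}
Thus $m\le4u(T)$, and (\ref{eq:gronwall}) completes the proof.
\end{proof}

Neither (\ref{eq:key}) nor (\ref{eq:close}) uses the first three conditions, so the same argument covers imperfect models and large jumps.

\begin{cor}\label{cor}
In the setting of Section \ref{sec:model}, assume only the Lipschitz condition and the stability condition, and let $T$ be a halving time. Then for every $M$,
\begin{align}
E_\pi\left[\|\vx-\vx^*\|^2\right]
&\le\frac{2\left(e^{2LT}-1\right)}{L}
\left(\sigma_M^2+2\sqrt n\,E_\pi\big[\|f_M(\vx)-f(\vx)\|\big]\right),\label{eq:cor1}\\
E_\pi\left[\|\vx-\vx^*\|^2\right]
&\le\frac{4\left(e^{(2L+1)T}-1\right)}{2L+1}
\left(\sigma_M^2+E_\pi\big[\|f_M(\vx)-f(\vx)\|^2\big]\right).\label{eq:cor2}
\end{align}
In particular, the mean-square error tends to zero if $\sigma_M^2\to0$ and $E_\pi[\|f_M(\vx)-f(\vx)\|]\to0$.
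\end{cor}

\begin{proof}
Put $\delta=f_M-f$ on $\cS_M$. By (\ref{eq:key}) and (\ref{eq:lip}),
\[
\dot u(t)\le2Lu(t)+\sigma_M^2+2E\big[\|\vX_t-\vZ_t\|\,\|\delta(\vX_t)\|\big].
\]
Recall that $\vX_t$ has law $\pi$. The last term is at most $2\sqrt n\,E_\pi[\|\delta(\vx)\|]$, because $\cD\subseteq[0,1]^n$. It is also at most $u(t)+E_\pi[\|\delta(\vx)\|^2]$, because $2ab\le a^2+b^2$. In each case Gr\"onwall's inequality bounds $u(T)$, and $m\le4u(T)$ then gives (\ref{eq:cor1}) and (\ref{eq:cor2}), respectively.
\end{proof}

\begin{remark}
The last assertion of the corollary is \cite[Corollary 1]{Yin_15}, which assumes in addition that $f$ is twice continuously differentiable and that the largest jump tends to zero. By (\ref{eq:cor2}), the rate $O(1/M)$ in Theorem \ref{thm:main} persists when $f_M-f$ is $O(1/\sqrt M)$ in root mean square under $\pi$.
\end{remark}

{\bf Example:} In the SIS model with treatment, $f(0)>0>f(1)$, so $[0,1]$ is invariant. Every difference quotient of $f$ lies in $[-3,-1]$. Hence $f$ has a unique zero $x^*$, and $|\phi_t(x)-x^*|\le e^{-t}|x-x^*|$. We may take $L=3$, $T=\ln2$ and $\tilde c=1$. We may also take $c=2$, since $(1-x^2)/2+2x\le2$ on $[0,1]$. Theorem \ref{thm:main} gives
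\[
E_\pi\left[(x-x^*)^2\right]\le\frac{84}{M}
\]
for every $M$ and every $\theta\in[0,1]$, including the value for which $f$ is not differentiable at $x^*$. We have made no attempt to optimize the constant. \hfill$\square$

\section{The Halving Time}
\label{sec:half}

This section supplies the deterministic fact used above. It is the only place where the stability condition enters.

\begin{lemma}\label{lem:half}
If the mean-field model (\ref{eq:ode}) on the compact set $\cD$ satisfies the Lipschitz condition and the stability condition, then it has a halving time.
\end{lemma}

\begin{proof}
Translate so that $\vx^*=\mathbf 0$, and take $\epsilon,\alpha,\kappa$ from (\ref{eq:les}). The sets
\[
U_k=\{\vx\in\cD:\|\phi_k(\vx)\|<\epsilon\},\qquad k=0,1,2,\dots,
\]
are open in $\cD$ because $\phi_k$ is continuous. They cover $\cD$ by global asymptotic stability. By compactness, $U_0,\dots,U_K$ cover $\cD$ for some $K$. Choose $T>K$ with $\kappa e^{-\alpha(T-K)}\le1/2$.

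Given $\vx\in\cD$, let $k\le K$ be the least index with $\vx\in U_k$. Then $\|\phi_k(\vx)\|\le\|\vx\|$: this is an equality if $k=0$, and otherwise $\|\phi_k(\vx)\|<\epsilon\le\|\vx\|$. Applying (\ref{eq:les}) from the point $\phi_k(\vx)$ gives
\[
\|\phi_T(\vx)\|=\|\phi_{T-k}(\phi_k(\vx))\|
\le\kappa e^{-\alpha(T-k)}\|\phi_k(\vx)\|\le\frac12\|\vx\|.\qedhere
\]
\end{proof}

\section{Conclusion}

This paper derived Ying's $O(1/M)$ steady-state bound from a halving time for the mean-field model, the identity (\ref{eq:key}), and stationarity. The chain is compared with the model over one finite window, so the sensitivity of trajectories over an infinite horizon never has to be estimated. As a result, the theorem holds with a Lipschitz vector field in place of a twice continuously differentiable one, and with its other hypotheses unchanged.

\end{document}
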